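# THE EXPECTED VALUE OF PERFECT INFORMATION AT SMALL NOISE: STEADY STATES, CYCLES AND CHAOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider long run average cost control of a fully actuated diffusion on a torus, with noise of amplitude $\varepsilon$. The cost is smooth, uniformly convex and of quadratic growth in the control, but need not be convex in the state. We relate the *expected value of perfect information* (EVPI), as $\varepsilon\to0$, to the dynamics of the optimal plans of the deterministic model.

A forecast of fixed length is always worth $O(\varepsilon^2)$. The ratio EVPI$/\varepsilon$ converges, and its limit is positive exactly when the shadow prices of the noise along the optimal plans have positive entropy. If the plans form a nondegenerate cycle or quasiperiodic torus along which these prices vary, then EVPI $\sim\gamma\varepsilon^{4/3}$, where $\gamma>0$ is given by the variational problem of a randomly forced Burgers equation. In that case a forecast of sufficiently large length $h$ is worth $\min(\varepsilon^2h,\varepsilon^{4/3})$, up to constant factors. If the plans form a hyperbolic set and are distinguished by their prices, only three behaviours occur: $O(\varepsilon^2)$, $\gamma\varepsilon^{4/3}$ and $\varepsilon^{1+o(1)}$.

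## CONTENTS

1. Introduction
2. The anticipative control problem as a random variational problem
3. Characterization of the first order value of information
4. The four-thirds law
5. Classification of hyperbolic problems
6. Possible extensions

## 1. INTRODUCTION

The question studied here is which features of a deterministic planning model make information about small random disturbances valuable. Over an infinite horizon, the answer depends on whether the optimal plans rest, cycle or move chaotically.

Let $W$ be a Brownian motion in $\mathbb R^m$. Let $\mathcal F_t$ be generated by its history to time $t$ and an independent randomization. For a *forecast horizon* $h\in[0,\infty]$, consider the following problem on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$:

$$\text{(C)}\qquad \lambda_\varepsilon(h):=\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TL(X_t,u_t)\,dt$$

$$\text{s.t.}\qquad dX_t=u_t\,dt+\varepsilon\sigma(X_t)\circ dW_t,\qquad X_0=x_0,\qquad u_t\ \text{ is }\mathcal F_{t+h}\text{-measurable}.$$

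The state equation is read pathwise (§2). Throughout, $\sigma:\mathbb T^d\to\mathbb R^{d\times m}$ and $L(x,v)$ are smooth, with

$$(1.1)\qquad L_{vv}\ge cI,\qquad |\partial_x^\alpha\partial_v^\beta L|\le C(1+|v|)^{2-|\beta|}\quad\text{for }|\alpha|+|\beta|\le2 .$$

A smooth uncontrolled drift can be absorbed into $L$. The *value of a forecast* and the *expected value of perfect information* are

$$\mathcal V_\varepsilon(h):=\lambda_\varepsilon(0)-\lambda_\varepsilon(h),\qquad \mathrm{EVPI}_\varepsilon:=\mathcal V_\varepsilon(\infty).$$

Dempster (1981) studied the multipliers of the nonanticipativity constraints in nonconvex, infinite horizon problems in discrete time. He wished to use the value of information to decide when a deterministic model is adequate, and he proposed pathwise integration as the way to pose this question in continuous time. The anticipative problem and its duality theory were subsequently developed by Davis, Dempster and Elliott (1991), Davis and Burstein (1992) and Diehl, Friz and Gassiat (2017). In the linear quadratic case (Davis, 1989) the EVPI is explicit, and it is proportional to the variance of the noise.

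For nonconvex problems the variance can be the wrong scale. Let $K$ be the set of long run optimal plans of the deterministic model (its Aubry set). Let $q=\sigma^\top L_v$ be the *price of the noise*. We prove the following.

* Every fixed finite forecast is worth $O(\varepsilon^2)$ (Proposition 2.2).
* $\mathrm{EVPI}_\varepsilon/\varepsilon$ tends to the Gaussian mean width of the price paths on $K$. The limit is positive if and only if these paths have positive entropy (Theorem 3.1).
* If the price varies under some stationary optimal plan, then $\mathrm{EVPI}_\varepsilon\ge c\varepsilon^{4/3}$ (Theorem 4.1).
* If $K$ is a nondegenerate finite union of steady states, cycles and quasiperiodic tori, then $\mathrm{EVPI}_\varepsilon/\varepsilon^{4/3}$ has a limit, which we identify. When the limit is positive, a forecast of length of order $\varepsilon^{-2/3}$ is necessary and sufficient to obtain a fixed fraction of the EVPI (Theorem 4.4).
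* If $K$ is hyperbolic and prices distinguish its plans, then the EVPI is $O(\varepsilon^2)$, asymptotic to $\gamma\varepsilon^{4/3}$, or equal to $\varepsilon^{1+o(1)}$ (Theorem 5.2).

The exponent $4/3$ arises because a cycle can be run slightly fast or slow. Shifting its phase by a unit amount over a time $\tau$ costs about $1/\tau$. The shift changes the cost of the disturbances by a Gaussian amount of size $\varepsilon\sqrt\tau$, and a controller who sees far enough ahead makes it only when it pays. The two terms balance at $\tau=\varepsilon^{-2/3}$.

This balance is the argument of Imry and Ma (1975) and Fukuyama and Lee (1978) for elastic media in random fields; Dario, Harel and Peled (2023) give rigorous results in that setting. Our limit problem is the one underlying the forced Burgers equation of E, Khanin, Mazel and Sinai (2000). Seeger (2021) showed that white-in-time forcing strictly raises an effective Hamiltonian. The link between entropy and mean width is due, in a statistical setting, to McGoff and Nobel (2020). The contribution here is to derive these structures from the control problem (C), with exact limits, and to classify the resulting values of information.

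Constants $c,C>0$ depend only on the problem data unless a subscript indicates otherwise. The amplitude $\varepsilon$ is always sufficiently small.

## 2. THE ANTICIPATIVE CONTROL PROBLEM AS A RANDOM VARIATIONAL PROBLEM

Let $\Psi_{s,t}$ be the stochastic flow of the uncontrolled equation. Following Davis and Burstein (1992), we describe a policy by a random curve $y\in H^1_{\rm loc}$ with $y_0=x_0$ and $y_t$ measurable for $\mathcal F_{t+h}$, and put

$$X_t=\Psi_{0,t}(y_t),\qquad u_t=D\Psi_{0,t}(y_t)\dot y_t .$$

For $h=0$ this is the usual Stratonovich equation. By the flow property, the representation may be restarted at any time.

Let $\lambda$ be the optimal average cost for $\varepsilon=0$. Let $\Phi_t$ be the Euler–Lagrange flow of $L$, acting on points $z=(x,v)$. We use two known facts about the *Aubry set* $K$.

**(A1)** (Bernard, 2007a, Theorem B.) $K$ is nonempty, compact and $\Phi$-invariant. There is $\varphi\in C^{1,1}(\mathbb T^d)$ such that
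$$\Lambda(x,v):=L(x,v)-\lambda-\nabla\varphi(x)\cdot v$$
is nonnegative and vanishes exactly on $K$.

**(A2)** (Mañé; see Contreras, Delgado and Iturriaga, 1997.) The restriction of $\Phi$ to $K$ is chain recurrent.

The minimizer $b(x)$ of $\Lambda(x,\cdot)$ is Lipschitz in $x$, the orbits in $K$ satisfy $\dot x=b(x)$, and

$$(2.1)\qquad \Lambda(x,v)\ge c|v-b(x)|^2 .$$

Fix $v_0$ such that $\Lambda\ge c(1+|v|)^2$ for $|v|\ge v_0$.

The derivative of $q=\sigma^\top L_v$ along $\Phi$ is $q_1=(D\sigma\,v)^\top L_v+\sigma^\top L_x$. Let $F$ be a smooth, compactly supported function equal to $(-q_1,q)$ for $|v|\le v_0$. For integer $j$ and $t\in[j,j+1)$, put

$$\Delta_t=W_{j+1}-W_j,\qquad \beta_t=W_t-W_j-(t-j)\Delta_t,\qquad \xi_t=(\beta_t,\Delta_t).$$

The restrictions of $\xi$ to different unit intervals are independent and identically distributed. For any absolutely continuous $f$, pathwise integration by parts gives

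$$(2.2)\qquad \int_0^t\xi_s\cdot(-\dot f_s,f_s)\,ds=\int_0^tf_s\cdot dW_s-\beta_t\cdot f_t .$$

For a curve $x$ write $z=(x,\dot x)$, and call $\int[\varepsilon\xi\cdot F(z)-\Lambda(z)]\,dt$ its *gain*. Define

$$g_\varepsilon(h):=\sup\ \liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T[\varepsilon\xi_t\cdot F(z_t)-\Lambda(z_t)]\,dt,\qquad g_\varepsilon:=g_\varepsilon(\infty).$$

The supremum is over random $H^1_{\rm loc}$ curves from $x_0$ with $x_t$ measurable for $\mathcal F_{t+h}$. Here $T$ runs through the integers, as it may also in (C) because $L$ is bounded below. In the constructions below, the first unit of time is used to reach the desired starting point. Following a fixed orbit of $K$ shows that $g_\varepsilon(h)\ge0$.

**Proposition: 2.1.** There are $\varepsilon_\pm=\varepsilon(1+O(\sqrt\varepsilon))$ such that, for all $h\in[0,\infty]$,

$$(2.3)\qquad g_{\varepsilon_-}(h-1)-C\varepsilon^2\le\lambda-\lambda_\varepsilon(h)\le g_{\varepsilon_+}(h+1)+C\varepsilon^2,$$

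the first inequality being asserted for $h\ge1$. Moreover $\lambda_\varepsilon(0)\le\lambda+C\varepsilon^2$.

■ Lift the flow to $\mathbb R^d$. For $t\in[j,j+1]$ write

$$\Psi_{j,t}(x)=x+\varepsilon\sigma(x)(W_t-W_j)+\varepsilon^2r_{j,t}(x),\qquad N_j=1+\sup_t\big(|W_t-W_j|+\|r_{j,t}\|_{C^2}\big).$$

The Burkholder–Gronwall estimates for the derivatives of a flow (Kunita, 1990, Chapter 4), with Sobolev's inequality, bound every moment of $N_j$ uniformly in $j$ and $\varepsilon\le1$. Call the interval *good* if $N_j\le\varepsilon^{-1/2}$.

On a good interval, $\Psi_{j,j+1}^{-1}=\mathrm{id}-\varepsilon\sigma\Delta_j+O(\varepsilon^2N_j^2)$ in $C^1$. With $s=t-j$, the formula

$$X_t=\Psi_{j,t}\big((1-s)x_t+s\Psi_{j,j+1}^{-1}(x_t)\big)$$

therefore defines a bijection between state trajectories $X$ and $H^1$ curves $x$. It satisfies $X=x$ at both ends of the interval. Expanding, with $v=\dot x$,

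$$X=x+\varepsilon\sigma\beta+O(\varepsilon^2N_j^2),\qquad u=v+\varepsilon(D\sigma\,v)\beta-\varepsilon\sigma\Delta+O\big(\varepsilon^2N_j^2(1+|v|)\big).$$

For $|v|\le v_0$ apply Taylor's formula to $L$. For $|v|>v_0$ use the bound $|L(X,u)-L(z)|\le C\varepsilon N_j(1+|v|)^2$. In both cases

$$(2.4)\qquad |L(X,u)-L(z)+\varepsilon\xi\cdot F(z)|\le\kappa\Lambda(z)+C\varepsilon^2N_j^2,\qquad\kappa=C\sqrt\varepsilon .$$

On a bad interval we match only the endpoints.

* Given $X$, let $x$ be a shortest segment from $X_j$ to $X_{j+1}$. Then $L(X,u)\ge L(z)-\varepsilon\xi\cdot F(z)-CN_j$.
* Given $x$, put $X_t=\Psi_{j,t}(y_t)$, where $y$ is a shortest segment from $x_j$ to $\Psi_{j,j+1}^{-1}(x_{j+1})$. Then $L(X,u)\le L(z)-\varepsilon\xi\cdot F(z)+CN_j^2$.

These errors have mean $O(\varepsilon^2)$, since $\mathbb E[N_j^2;N_j>\varepsilon^{-1/2}]\le\varepsilon^2\mathbb EN_j^6$. Each conversion increases the forecast horizon by at most one. Finally, $\int_0^TL(z)=\lambda T+\int_0^T\Lambda(z)+O(1)$. Since $g\ge0$, we obtain (2.3) with $\varepsilon_\pm=\varepsilon/(1\mp\kappa)$.

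For the last assertion, take an orbit $z^*$ in $K$. For $j\ge1$ use the nonanticipative tracking policy

$$X_t=\Psi_{j,t}\big(x_t^*+(1-s)e_j\big),\qquad e_j=\Psi_{j-1,j}(x_j^*)-x_j^* .$$

Then $(X_t,u_t)-z_t^*$ is $\varepsilon$ times a centred Gaussian vector of bounded variance, plus a term which is $O(\varepsilon^2)$ in every $L^p$. By (1.1), $\mathbb EL(X_t,u_t)=L(z_t^*)+O(\varepsilon^2)$. ■

**Proposition: 2.2.** For finite $h$ we have $g_\varepsilon(h)\le Ce^{Ch}\varepsilon^2$. Consequently
$$\lambda_\varepsilon(0)=\lambda+O(\varepsilon^2),\qquad\mathcal V_\varepsilon(h)\le Ce^{Ch}\varepsilon^2,$$
and (2.3) holds with $\mathcal V_\varepsilon(h)$ as its middle term.

■ For an integer $j\ge h$, let $\hat x$ solve $\dot{\hat x}=b(\hat x)$ from $x_{j-h}$ at time $j-h$. It is $\mathcal F_j$-measurable, so $\mathbb E\int_j^{j+1}\xi\cdot F(\hat z)=0$. By (2.1) and Gronwall's lemma,
$$\int_j^{j+1}|z-\hat z|^2\le Ce^{Ch}\int_{j-h}^{j+1}\Lambda .$$
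Young's inequality now gives

$$\varepsilon\,\mathbb E\int_j^{j+1}\xi\cdot F(z)\le\frac1{h+2}\,\mathbb E\int_{j-h}^{j+1}\Lambda+Ce^{Ch}\varepsilon^2 .$$

Sum over $j$, noting that each time lies in at most $h+2$ of these windows. The consequences follow from Proposition 2.1. ■

It thus suffices to study $g$. We shall use two elementary devices repeatedly. First, cutting time into blocks shows that for every integer $T\ge1$

$$(2.5)\qquad g_\varepsilon\le\frac1T\,\mathbb E\sup_x\int_0^T[\varepsilon\xi\cdot F(z)-\Lambda(z)]\,dt,$$

where both ends of $x$ are free.

The second device is a *binary choice*. Take two deterministic curves with the same endpoints over a block, and select the one with the larger value of $\int\xi\cdot F(z)$. The selected value has mean $\varsigma/\sqrt{2\pi}$, where $\varsigma^2$ is the variance of the difference. Suppose that, on a subinterval $J$ with integer ends, the curves follow orbits of $K$ with prices $f$ and $f'$. Then (2.2) and independence give

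$$(2.6)\qquad \varsigma^2\ge\int_J|f-f'|^2dt .$$

## 3. CHARACTERIZATION OF THE FIRST ORDER VALUE OF INFORMATION

Let $\mathcal Q$ be the set of *price paths* $t\mapsto q(\Phi_tz)$, $z\in K$. It is shift invariant, uniformly bounded and uniformly Lipschitz. Its *mean width* is

$$w:=\lim_{T\to\infty}\frac{w_T}T,\qquad w_T:=\mathbb E\sup_{f\in\mathcal Q}\int_0^Tf\cdot dW .$$

The limit exists by subadditivity. Let $n(T,r)$ be the largest size of a subset of $\mathcal Q$ which is $r$-separated in the uniform norm on $[0,T]$. The *topological entropy* of $\mathcal Q$ is $\sup_{r>0}\limsup_TT^{-1}\log n(T,r)$.

**Theorem: 3.1.** We have $\mathrm{EVPI}_\varepsilon/\varepsilon\to w$ as $\varepsilon\to0$. Moreover $w>0$ if, and only if, $\mathcal Q$ has positive topological entropy.

■ In each block of length $T+1$, spend one unit of time moving to a nearly best orbit of $K$ for the remaining $T$ units. By (2.2), this gives $g_\varepsilon\ge(\varepsilon w_T-C)/(T+1)$. Hence $g_\varepsilon\ge\varepsilon w$.

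Conversely, fix $T$ and $\eta>0$. For every curve on $[0,T]$ there is an orbit $z^*$ in $K$ with

$$\|F(z)-F(z^*)\|_{L^2}\le\eta+C_{T,\eta}\Big(\int_0^T\Lambda\Big)^{1/2}.$$

Indeed, if $\int\Lambda$ is small enough, then some $z_s$ is close to $K$, and (2.1) and Gronwall's lemma apply. Otherwise the boundedness of $F$ suffices. The gain is therefore at most

$$\varepsilon\sup_{f\in\mathcal Q}\int_0^Tf\cdot dW+\varepsilon\eta\|\xi\|_{L^2}+C_{T,\eta}\,\varepsilon^2\|\xi\|_{L^2}^2 .$$

Apply (2.5), and let $\varepsilon\to0$, $\eta\to0$ and $T\to\infty$ in that order. This proves the first assertion.

The second assertion is a continuous time form of the criterion of McGoff and Nobel (2020); we give a direct proof. Suppose the entropy is zero, and take $r$ with $1/r$ an integer. A maximal $r$-separated set is an $r$-net, and the expected maximum of $\int_0^Tf\cdot dW$ over it is at most $C\sqrt{T\log n(T,r)}=o(T)$. Let $W^r$ be the linear interpolation of $W$ with mesh $r$. For $f,f'\in\mathcal Q$ within distance $r$,

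$$\Big|\int_0^T(f-f')\cdot dW\Big|\le r\int_0^T|\dot W^r|\,dt+C\int_0^T|W-W^r|\,dt .$$

The right side has mean at most $C\sqrt r\,T$. Thus $w\le C\sqrt r$ for arbitrarily small $r$, and $w=0$.

Suppose the entropy is positive. Then there are $r,a>0$ and arbitrarily large integers $T$ admitting an $r$-separated set of at least $e^{aT}$ paths. Fix a member $f$, and consider the members $f'$ with $\|f-f'\|_{L^2}^2\le\eta T$.

By the Lipschitz bound, $|f-f'|$ exceeds $r/3$ on at most $C_r\eta T$ unit intervals. On each of these, the restriction of $f'$ lies in one of $C_r$ fixed sets of diameter less than $r$. The list of exceptional intervals and sets determines $f'$. For small $\eta$, the number of such $f'$ is therefore at most
$$\sum_{i\le C_r\eta T}\binom Ti C_r^i\le e^{aT/2}.$$
A greedy selection yields $e^{aT/2}$ paths at mutual $L^2$ distance at least $\sqrt{\eta T}$.

Sudakov's inequality states that $N$ jointly Gaussian centred variables at mutual $L^2$ distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log N}$ (Ledoux and Talagrand, 1991, §3.3). Hence $w_T\ge c\sqrt{\eta a}\,T$. ■

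## 4. THE FOUR-THIRDS LAW

We begin with a lower bound which requires no nondegeneracy.

**Theorem: 4.1.** Suppose that $\int|q_1|^2d\mu>0$ for some $\Phi$-invariant probability measure $\mu$ on $K$. Then there is $h_0<\infty$ such that

$$\mathcal V_\varepsilon(h)\ge c\min(\varepsilon^2h,\varepsilon^{4/3})\qquad\text{for all }h\in[h_0,\infty].$$

■ Draw a stationary orbit $z^*$ with law $\mu$, independently of $W$. Use blocks of length $3\ell$, with $\ell$ an integer. Let $\psi$ rise linearly from $0$ to a small height $s$ on the first third of a block, stay constant on the second, and return linearly to $0$ on the last. Make a binary choice between $x_t^*$ and $x^*_{t+\psi_t}$.

Since $\Lambda_{vv}$ is bounded, either curve has $\int\Lambda\le Cs^2/\ell$. Conditionally on $z^*$, (2.6) gives $\varsigma^2\ge Y$, where $Y$ is the integral of $|q(z^*_{t+s})-q(z_t^*)|^2$ over the middle third. We have $Y\le C\ell s^2$, and by hypothesis $\mathbb EY\ge c\ell s^2$ for small $s$. Hence $\mathbb E\sqrt Y\ge cs\sqrt\ell$, and the mean gain per block is at least

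$$c\,\varepsilon s\sqrt\ell-Cs^2/\ell .$$

For $h\ge3$, take $\ell=\lfloor\min(h/3,\varepsilon^{-2/3})\rfloor$ and $s=c'\varepsilon\ell^{3/2}$ with $c'$ small. This gives $g_\varepsilon(h)\ge c\varepsilon^2\ell$. For large $h_0$ it dominates the error in (2.3). ■

We call the problem *nondegenerate* if the following holds.

**(N)** $K$ is a finite disjoint union of components of the form
$$\{\bar z(\theta)=(\Gamma(\theta),D\Gamma(\theta)\omega):\theta\in\mathbb T^k\},$$
where $\Gamma:\mathbb T^k\to\mathbb T^d$ is a smooth embedding and $\omega\in\mathbb R^k$ has rationally independent coordinates. Furthermore, $\varphi$ in (A1) can be chosen smooth and such that $\Lambda\ge c\operatorname{dist}(\cdot,K)^2$.

The cases $k=0$ and $k=1$ are *steady states* and *cycles*. Lemma 5.1 verifies (N) for finite unions of hyperbolic ones. By (2.1), (N) also holds for KAM tori, that is, when $\varphi$ is smooth, $K$ is the whole graph of $b$, and the flow is smoothly conjugate to a minimal translation.

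We assume (N) for the rest of this section. Until Theorem 4.4 we work with one component.

### The cost of changing phase

Write $\partial=\omega\cdot\nabla_\theta$. Let $P_\theta$ be the Hessian of $\Lambda$ at $\bar z(\theta)$, and put $P_\theta[e]=e\cdot P_\theta e$. By (N), its kernel is exactly the tangent space
$$T_\theta=\{(D\Gamma a,\ \partial D\Gamma a):a\in\mathbb R^k\}.$$
Define the *phase inertia* $M$, a symmetric $k\times k$ matrix, by

$$(4.1)\qquad a\cdot Ma:=\inf_{n\in C^\infty(\mathbb T^k,\mathbb R^d)}\int_{\mathbb T^k}P_\theta\big[(n,\ \partial n+D\Gamma a)\big]\,d\theta .$$

Let $K_0$ be the projection of $K$ on $\mathbb T^d$. Let $\rho$ be smooth, equal to $\operatorname{dist}(\cdot,K_0)^2$ near $K_0$, and positive elsewhere. Near $K_0$ the vector $\nabla\rho$ is normal to $K_0$, so (N) gives $\rho+|\nabla\rho\cdot v|\le C\Lambda$ everywhere.

Consequently a curve on an interval of length at least one satisfies $\sup\rho\le C\mathcal E$, where $\mathcal E:=\int\Lambda$. If $\mathcal E$ is at most a suitable $\delta_0\le1$, the curve stays in a tubular neighbourhood of one component. Write

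$$x_t=\Gamma(\theta_t)+n_t,\qquad\theta_t=\omega t+\psi_t,$$

with $n_t$ normal and $\psi$ lifted to $\mathbb R^k$. Then

$$(4.2)\qquad e:=z-\bar z(\theta)=(n,\ \dot n+D\Gamma\dot\psi),\qquad |e|^2+|\dot\psi|^2\le C\Lambda(z),\qquad\sup|n|^2\le C\mathcal E .$$

**Lemma: 4.2.** $M$ is positive definite. For each $\eta>0$ and each sufficiently large integer $\ell$ there is $\delta\in(0,\delta_0]$ with the following property. If a curve near the component, on an interval of length $\ell$, has $\mathcal E\le\delta$ and mean phase velocity $a=\ell^{-1}\int\dot\psi$, then

$$\mathcal E\ge\tfrac12(1-\eta)\,\ell\ a\cdot Ma .$$

■ In (4.1) write $n=\nu+D\Gamma\chi$ with $\nu$ normal. Modulo $T_\theta$, the argument of $P_\theta$ is $(\nu,\ \partial\nu+D\Gamma(a+\partial\chi))$. The form $P_\theta$ is uniformly positive on vectors whose first entry is normal, and $D\Gamma^\top\partial\nu=-(\partial D\Gamma)^\top\nu$. So the integrand is at least $c|a+\partial\chi|^2$, and $M\ge cI$.

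We next construct a multiplier for (4.1). Let $y_a$ be the element of least norm in the $L^2$ closure of the affine space $\{P^{1/2}(n,\partial n+D\Gamma a)\}$. It is linear in $a$, and $\|y_a\|^2=a\cdot Ma$. Put $(\alpha,p)=P^{1/2}y_a$.

Orthogonality to all $(n,\partial n)$ gives $\alpha=\partial p$ weakly. Pointwise orthogonality to $T_\theta$ then gives $\partial(D\Gamma^\top p)=0$, so $D\Gamma^\top p$ is constant. Since
$$\int p\cdot D\Gamma a'\,d\theta=\langle y_a,y_{a'}\rangle=a'\cdot Ma,$$
the constant is $Ma$. With $P^+$ the pseudoinverse, we also have $\int P^+[(\partial p,p)]\,d\theta=a\cdot Ma$.

Mollify $p$, and reset its tangential part to $D\Gamma(D\Gamma^\top D\Gamma)^{-1}Ma$. This approximates both $p$ and $\partial p$ in $L^2$. We obtain smooth fields $p_a$, linear in $a$, such that

$$D\Gamma^\top p_a=Ma,\qquad\zeta_a:=(\partial p_a,p_a)\perp T_\theta,\qquad\int P^+[\zeta_a]\,d\theta\le(1+\eta)\,a\cdot Ma .$$

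For $\zeta\perp T_\theta$ with $|\zeta|\le1$, and $e$ as in (4.2),

$$(4.3)\qquad\Lambda(z)\ge\zeta\cdot e-\tfrac12P_\theta^+[\zeta]-C|\zeta|^3 .$$

If $|e|$ exceeds a large multiple of $|\zeta|$, this follows from $\Lambda\ge c|e|^2$. Otherwise it follows from Taylor's formula and completion of the square.

Apply (4.3) with $\zeta=\zeta_a(\theta_t)$. This is small, since $|a|^2\le C\mathcal E/\ell$. We have

$$\zeta\cdot e=\frac d{dt}(p_a\cdot n)-(Dp_a\,\dot\psi)\cdot n+Ma\cdot\dot\psi .$$

Integrating and using (4.2),

$$\mathcal E\ge\ell\,a\cdot Ma-\tfrac12\int P^+[\zeta_a](\theta_t)\,dt-C_\eta\big(|a|\sqrt{\mathcal E}+|a|\mathcal E+\ell|a|^3\big).$$

The last term is at most $C_\eta\mathcal E/\sqrt\ell$. The oscillation of $\psi$ is at most $C\sqrt{\ell\delta}$. By uniform equidistribution of $\omega t$, the integral is thus at most $(1+2\eta)\ell\,a\cdot Ma$ if $\ell$ is large and then $\delta$ is small. Renaming $\eta$ completes the proof. ■

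### The limit problem

Put $\bar q=q\circ\bar z$, and let

$$R(\psi):=\int_{\mathbb T^k}\bar q(\theta+\psi)\cdot\bar q(\theta)\,d\theta$$

be the *price autocorrelation*. Let $B_s(\psi)$ be the centred Gaussian field with covariance $\min(s,s')R(\psi-\psi')$. It is a Brownian motion in $s$ with values in every Sobolev space $H^r(\mathbb T^k)$.

For a field $A$ with $A_0=0$ and a path $\psi\in H^1([0,S],\mathbb T^k)$, define

$$I_S(A,\psi)=A_S(\psi_S)-\int_0^S\nabla A_s(\psi_s)\cdot\dot\psi_s\,ds,$$

$$G_S(A,M)=\sup_\psi\Big\{I_S(A,\psi)-\frac12\int_0^S\dot\psi\cdot M\dot\psi\,ds\Big\}.$$

If $A$ is absolutely continuous in time, then $I_S=\int_0^S(\partial_sA_s)(\psi_s)\,ds$. In general $I$ is additive over time intervals, and on each interval it depends only on the increments of $A$. Thus $G$ is subadditive, and Kingman's theorem gives a constant

$$(4.4)\qquad\gamma(M,R):=\lim_{S\to\infty}\frac{G_S(B,M)}S=\inf_S\frac{\mathbb EG_S(B,M)}S\in[0,\infty),$$

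with convergence in $L^1$ along the integers. The supremum defining $G$ is the variational problem for the equation $dU=\frac12\nabla U\cdot M^{-1}\nabla U\,ds+dB$, whose gradient is a forced Burgers equation. Brownian scaling gives

$$(4.5)\qquad\gamma(aM,R)=a^{-1/3}\gamma(M,R)\qquad(a>0).$$

The field $B$ arises from the fields

$$A^\tau_s(\psi):=\tau^{-1/2}\int_0^{\tau s}\xi_t\cdot F(\bar z(\omega t+\psi))\,dt .$$

By (2.2),

$$(4.6)\qquad A_s^\tau(\psi)=\tau^{-1/2}\Big[\int_0^{\tau s}\bar q(\omega t+\psi)\cdot dW_t-\beta_{\tau s}\cdot\bar q(\omega\tau s+\psi)\Big].$$

**Lemma: 4.3.** Fix $S$ and $r>k/2+1$, and let $\mathcal H=H^r\times L^2([0,S],H^r)$. As $\tau\to\infty$, $(A_S^\tau,A^\tau)$ converges in law in $\mathcal H$ to $(B_S,B)$. Expectations of continuous functionals of quadratic growth converge, and $G_S(\cdot,M)$ is such a functional.

■ By (4.6) and equidistribution, the covariance functions converge uniformly. Also

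$$\mathbb E\|A_s^\tau\|_{H^r}^2=s\|\bar q\|_{H^r}^2+O(\tau^{-1/2}),\qquad\mathbb E\|B_s\|^2_{H^r}=s\|\bar q\|^2_{H^r}.$$

So the covariance operators converge weakly and their traces converge. For centred Gaussian measures on a Hilbert space, this implies convergence in law with bounded fourth moments.

Since $H^r\subset C^1$, the Cauchy–Schwarz inequality gives $|G_S(A,M)|\le C_M(1+\|A\|_{\mathcal H}^2)$. The functional is convex in $A$ and locally bounded, hence continuous. ■

**Theorem: 4.4.** Assume (N). Let $\gamma$ be the largest of the constants $\gamma(M,R)$ over the components of $K$.

(a) We have
$$\lim_{\varepsilon\to0}\varepsilon^{-4/3}\,\mathrm{EVPI}_\varepsilon=\gamma .$$

(b) If $q$ is nonconstant on some component, then $\gamma>0$, and there is $h_0<\infty$ such that
$$c\min(\varepsilon^2h,\varepsilon^{4/3})\le\mathcal V_\varepsilon(h)\le C\min(\varepsilon^2h,\varepsilon^{4/3})\qquad\text{for all }h\in[h_0,\infty].$$

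(c) If $q$ is constant on each component, then $\mathrm{EVPI}_\varepsilon=O(\varepsilon^2)$.

■ *Step 1: the upper bound in (a).* Fix $\eta\in(0,1)$ and an integer $S$. Choose $\ell$ and $\delta$ as in Lemma 4.2, for all components at once. Let $\tau$ be the largest multiple of $\ell$ not exceeding $\varepsilon^{-2/3}$. We apply (2.5) with $T=S\tau$.

A curve with $\mathcal E=\int_0^T\Lambda>\delta$ gains at most $(C\varepsilon\int_0^T|\xi|-\delta)^+$. Since $(y-\delta)^+\le y^4/\delta^3$, this has mean $O((\varepsilon T)^4)=o(1/\tau)$.

A curve with $\mathcal E\le\delta$ stays near one component. Let $\bar\psi$ be the linear interpolation of its phase with mesh $\ell$. By (4.2) and Lemma 4.2,

$$\|F(z)-F(\bar z(\omega t+\bar\psi))\|_{L^2}\le C\ell\sqrt{\mathcal E},\qquad\mathcal E\ge\frac{1-\eta}2\int_0^T\dot{\bar\psi}\cdot M\dot{\bar\psi}\,dt .$$

Young's inequality therefore bounds its gain by

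$$\varepsilon\int_0^T\xi\cdot F(\bar z(\omega t+\bar\psi))\,dt-\frac{(1-\eta)^2}2\int_0^T\dot{\bar\psi}\cdot M\dot{\bar\psi}\,dt+C_\eta\varepsilon^2\int_0^T|\xi|^2dt .$$

Rescale time by $\tau$, and use $1/\tau\ge\varepsilon\sqrt\tau$. The first two terms are then at most $\varepsilon\sqrt\tau\,G_S(A^\tau,(1-\eta)^2M)$.

Put $\gamma'=(1-\eta)^{-2/3}\gamma$. For any numbers $G_i$ we have $\max_iG_i^+\le S\gamma'+\sum_i(G_i-S\gamma')^+$. Hence Lemma 4.3 gives

$$\limsup_{\varepsilon\to0}\varepsilon^{-4/3}g_\varepsilon\le\gamma'+\sum_{\text{components}}\mathbb E\Big(\frac{G_S(B,(1-\eta)^2M)}S-\gamma'\Big)^+ .$$

By (4.4) and (4.5), the sum vanishes as $S\to\infty$. Now let $\eta\to0$.

*Step 2: the lower bound in (a).* We may assume $\gamma>0$. Take a component attaining it. Let $G_S^\circ$ be the supremum defining $G_S(B,M)$, restricted to paths which start and end at $0\in\mathbb T^k$.

A path on $[1,S-1]$ can be joined to $0$ at both ends with bounded speed. The loss is bounded by a constant times one plus the suprema of the $C^1$ norms of the increments of $B$ on the two end intervals. Therefore $\mathbb EG_S^\circ\ge S\gamma-C$.

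By density and monotone convergence, there are finitely many smooth paths $\psi^i$, equal to $0\in\mathbb T^k$ near both ends, such that

$$(4.7)\qquad\mathbb E\max_i\Big\{I_S(B,\psi^i)-\frac12\int_0^S\dot\psi^i\cdot M\dot\psi^i\,ds\Big\}\ge S\gamma-C .$$

Choose smooth fields $n_a$, linear in $a$, which attain (4.1) within a factor $1+\eta$. Let $\tau=\lfloor\varepsilon^{-2/3}\rfloor$. On a block of length $S\tau$ with initial phase $\theta_0$, put

$$\theta_t=\theta_0+\omega t+\psi^i(t/\tau),\qquad a_t=\tau^{-1}\dot\psi^i(t/\tau),\qquad x_t^i=\Gamma(\theta_t)+n_{a_t}(\theta_t).$$

All these curves run from $\Gamma(\theta_0)$ to $\Gamma(\theta_0+\omega S\tau)$. We may therefore select the best one in each block and concatenate.

We have $z^i-\bar z(\theta)=(n_a,\ \partial n_a+D\Gamma a)+O(\tau^{-2})$. Taylor's formula and equidistribution give, uniformly in $\theta_0$,

$$\tau\int_0^{S\tau}\Lambda(z^i)\,dt\le\frac{1+\eta}2\int_0^S\dot\psi^i\cdot M\dot\psi^i\,ds+o(1).$$

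Also $z^i-\bar z(\theta)=O(1/\tau)$, so in $L^1$

$$\tau^{-1/2}\int_0^{S\tau}\xi\cdot F(z^i)\,dt=I_S(A^\tau,\theta_0+\psi^i)+O(\tau^{-1/2}).$$

Apply Lemma 4.3. The convergence is uniform in $\theta_0$, by compactness and the translation invariance of the law of $B$. Since $\varepsilon\sqrt\tau\sim1/\tau$, letting $\eta\to0$ and using (4.7) gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-4/3}g_\varepsilon\ge\gamma-C/S.$$
Let $S\to\infty$. With Proposition 2.2, this proves (a).

*Step 3: proof of (b).* If $\bar q$ is nonconstant, then $\int|\partial\bar q|^2d\theta>0$. Theorem 4.1 gives the lower bound, and hence $\gamma>0$ by (a). Since $\mathcal V_\varepsilon(h)\le\mathrm{EVPI}_\varepsilon$, it remains to show that $g_\varepsilon(\ell)\le C\varepsilon^2\ell$ for integers $\ell\ge1$.

Consider a block $J=[t_1,t_2]$ of length $\ell$ with integer ends. Put $t_0=t_1-\ell$ and $\mathcal E=\int_{t_0}^{t_2}\Lambda$. If $x_{t_0}$ lies in one of the tubular neighbourhoods, let $\hat F_t=F(\bar z(\omega t+\psi_{t_0}))$. Otherwise let $\hat F=0$. Then $\hat F$ is $\mathcal F_{t_1}$-measurable, so $\mathbb E\int_J\xi\cdot\hat F=0$. We claim that

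$$(4.8)\qquad\Big|\int_J\xi\cdot(F(z)-\hat F)\,dt\Big|\le Y\sqrt{\mathcal E},\qquad\text{where }\mathbb EY^2\le C\ell^2 .$$

If $\mathcal E>\delta_0$, the coefficient $C\int_J|\xi|$ suffices. Otherwise, replacing $z$ by $\bar z(\theta)$ causes an error of at most $C\|\xi\|_{L^2(J)}\sqrt{\mathcal E}$. With $A_t(\psi)=\int_{t_1}^t\xi_s\cdot F(\bar z(\omega s+\psi))\,ds$, what remains is

$$A_{t_2}(\psi_{t_2})-A_{t_2}(\psi_{t_0})-\int_J\nabla A_t(\psi_t)\cdot\dot\psi_t\,dt .$$

By (4.2), its modulus is at most

$$C\sqrt{\mathcal E}\,\Big(\ell\|\nabla A_{t_2}\|_\infty^2+\int_J\|\nabla A_t\|_\infty^2\,dt\Big)^{1/2}.$$

By (2.2) and Sobolev's inequality, $\mathbb E\|\nabla A_t\|^2_\infty\le C\ell$. Taking for $Y$ the sum of all these coefficients, over all components, proves (4.8).

Finally, $\varepsilon Y\sqrt{\mathcal E}\le\frac12\mathcal E+\frac12\varepsilon^2Y^2$, and almost every time lies in at most two windows $[t_0,t_2]$. Summing over consecutive blocks gives $g_\varepsilon(\ell)\le C\varepsilon^2\ell$.

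*Step 4: proof of (c).* Choose a smooth $f:\mathbb T^d\to\mathbb R^m$ which, near each projected component, equals the constant value of $q$ on that component. By (N),

$$|F(z)-(-Df(x)v,\ f(x))|^2+|Df(x)v|\le C\Lambda(z).$$

Hence (2.2) bounds the gain on $[0,T]$ by

$$\varepsilon\int_0^Tf(x_t)\cdot dW_t-\frac12\int_0^T\Lambda\,dt+C\varepsilon^2\int_0^T|\xi|^2dt .$$

Let $\bar W$ be the step process obtained by sampling $W$ each time it has moved a distance $r=c'/\varepsilon$. The number $N$ of its jumps up to time $T$ has mean at most $mT/r^2$. Write $W=\bar W+(W-\bar W)$ and integrate the second part by parts. This gives

$$\int_0^Tf(x_t)\cdot dW_t\le Cr\Big(N+1+\int_0^T\Lambda\,dt\Big).$$

For small $c'$, the gain is thus at most $C(N+1)+C\varepsilon^2\int_0^T|\xi|^2$. Hence $g_\varepsilon\le C\varepsilon^2$. ■

## 5. CLASSIFICATION OF HYPERBOLIC PROBLEMS

Hyperbolicity is the general form of the saddle point property of a turnpike. We call $K$ *hyperbolic* if it is the disjoint union of finitely many hyperbolic rest points of $\Phi$ and a compact set $K'$, without rest points, which is uniformly hyperbolic for the flow on its energy level.

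We use two known results.

**(H1)** (Bernard, 2007b.) If $K$ is a finite union of hyperbolic rest points and cycles, there is a smooth $\varphi$ with $\Lambda\ge0$.

**(H2)** (See Contreras, 2024, Proposition A.7.) There are $D,\alpha>0$ such that the following holds for all small $r$. If $z,z'\in K'$ and $|\Phi_tz-\Phi_tz'|\le r$ for $|t|\le T$, then for some $|s|\le Dr$,
$$|\Phi_{t+s}z-\Phi_tz'|\le Dr\,e^{-\alpha(T-|t|)}\qquad\text{for }|t|\le T .$$

The next lemma deduces from (H1) the quantitative form that we need. No novelty is claimed for it.

**Lemma: 5.1.** If $K$ is a finite union of hyperbolic rest points and cycles, then (N) holds.

■ Start from the function $\Lambda$ of (A1). Choose a smooth $V(x)$, flat on $K_0$ and positive elsewhere, with $V\le\frac12\min_v\Lambda$. Then $L-V$ has the same optimal cost, the same Aubry set and the same linearized flow along it. Applying (H1) to $L-V$, we may assume that $\varphi$ is smooth and $\Lambda\ge V$.

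Let $H$ be the Hamiltonian and $X_H$ its vector field. Put $\iota(x)=(x,\nabla\varphi(x))$ and
$$U=\min_v\Lambda=-\lambda-H\circ\iota.$$
As $U$ is smooth and nonnegative, $|\nabla U|^2\le CU$. Therefore

$$D\iota\,v-X_H\circ\iota=\big(v-b,\ D^2\varphi\,(v-b)-\nabla U\big)=O(\sqrt\Lambda).$$

Near each hyperbolic orbit, let $Q$ be the squared length of the unstable coordinate minus that of the stable coordinate, in adapted norms. For a cycle, define $Q$ on the energy level and extend it by a smooth projection. With distances measured to the orbit,

$$|dQ|\le C\operatorname{dist},\qquad dQ(X_H)\ge c\operatorname{dist}^2-C|H+\lambda| .$$

So $\chi=Q\circ\iota$ satisfies $\nabla\chi\cdot v\ge c\rho-C\Lambda$ near $K_0$. Extend $\chi$ smoothly to $\mathbb T^d$. The inequality then holds everywhere with a larger $C$, since $\Lambda\ge c(1+|v|^2)$ away from $K_0$.

Replace $\varphi$ by $\varphi-\chi/(2C)$. The new $\Lambda$ is at least half the old one plus $c\rho$. By (2.1), this is at least $c\operatorname{dist}(\cdot,K)^2$. ■

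For $d=2$, Contreras (2024, Corollary D) shows that the Aubry set of $L+V$ is a single hyperbolic rest point or cycle for a $C^2$-open and dense set of potentials $V$. Theorem 4.4 therefore applies to every smooth potential in that set.

Say that *prices distinguish plans* if the map $z\mapsto(q(\Phi_tz))_{t\in\mathbb R}$ is injective on $K$.

**Theorem: 5.2.** Suppose that $K$ is hyperbolic and that prices distinguish plans. Then exactly one of the following holds.

(i) $K$ consists of steady states, and $\mathrm{EVPI}_\varepsilon=O(\varepsilon^2)$.

(ii) $K$ consists of finitely many steady states and cycles, with at least one cycle, and $\mathrm{EVPI}_\varepsilon\sim\gamma\varepsilon^{4/3}$ with $\gamma>0$.

(iii) $K$ is not such a finite union, and $\mathrm{EVPI}_\varepsilon=\varepsilon^{1+o(1)}$.

■ Injectivity makes $q$ nonconstant on every cycle. So (i) and (ii) follow from Lemma 5.1 and Theorem 4.4. In case (iii), the upper bound follows from Theorem 3.1.

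By compactness and injectivity, for each $r>0$ there are $\ell_0,a>0$ such that, for $z,z'\in K$,

$$(5.1)\qquad|z-z'|\ge r\quad\Longrightarrow\quad\int_{-\ell_0}^{\ell_0}|q(\Phi_tz)-q(\Phi_tz')|^2dt\ge a .$$

If $K'$ has positive topological entropy, then so does $\mathcal Q$, and Theorem 3.1 completes the proof. Assume therefore that its entropy is zero. Fix $r$ so small that (H2) applies, $Dr\le\frac14$, and $\Phi_sz\ne z$ whenever $z\in K'$ and $0<|s|\le Dr$.

*An asymptotic pair.* There are $z_n,z_n'\in K'$ with $|z_n-z'_n|\to0$ and $z_n'\ne\Phi_sz_n$ for all $|s|\le Dr$. Otherwise finitely many bounded orbit arcs would cover $K'$, making it a finite union of cycles.

By (H2), the orbits of $z_n$ and $z_n'$ reach distance $r$. Let $t_n$ be a time of least modulus at which they do so. Then $|t_n|\to\infty$. Apply (H2) with $T=|t_n|$. The resulting shifts satisfy $|\Phi_{s_n}z_n-z_n|\to0$, so $s_n\to0$.

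Suppose that $t_n<0$ along a subsequence. The other case is treated by reversing the order of the construction below. A limit point of $(\Phi_{t_n}z_n,\Phi_{t_n}z_n')$ gives $z,z'\in K'$ with

$$|z-z'|=r,\qquad|\Phi_tz-\Phi_tz'|\le e^{-\alpha t}\quad(t\ge0).$$

*Short return chains.* We adapt an idea of Bressaud and Quas (2007). Put $\delta=\varepsilon^2$ and $T=\alpha^{-1}\log(1/\delta)$. By zero entropy and (H2), there are $N=e^{o(T)}=\varepsilon^{-o(1)}$ points $y_i$ such that every point of $K'$ is within $\delta$ of some $\Phi_sy_i$ with $|s|\le\frac14$.

By (A2), a chain of orbit arcs in $K'$ leads from $\Phi_Tz$ to $\Phi_{-T}z$, with durations in $[2,4]$ and gaps at most $\delta$. Label each arc by a point $y_i$ associated with its starting point.

Proceed along the chain. Replace the stretch from the current arc through the last arc with the same label by a single arc. The new arc has the current starting point, and its duration is that of the last arc, corrected by the difference of the two shifts. The resulting chain has at most $N$ arcs, durations in $[1,5]$, and gaps at most $C\delta$. Do the same for $z'$.

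*A binary choice.* Let $\mathcal C$ follow the shortened chain from $\Phi_Tz$ to $\Phi_{-T}z$, and then the orbit through $z$ for time $2T$. Define $\mathcal C'$ likewise from $z'$. Project both to $\mathbb T^d$, and close the gaps by linear corrections of size $O(\delta)$. Since $|\Phi_Tz-\Phi_Tz'|\le\delta$, we may make them closed curves with a common base point. Along them $\Lambda\le C\delta$.

The concatenations $\mathcal{CC}'$ and $\mathcal C'\mathcal C$ have the same endpoints and the same duration $\ell\le10N+4T=\varepsilon^{-o(1)}$. Around time $\ell-T$, they follow the orbits through $z'$ and $z$ respectively, up to $O(\delta)$. By (2.6) and (5.1), a binary choice between them has $\varsigma^2\ge a/2$.

The mean gain per block is thus at least $c\varepsilon-C\ell\varepsilon^2$. Hence $g_\varepsilon\ge c\varepsilon/\ell=\varepsilon^{1+o(1)}$. ■

All three orders already occur in one family of scalar problems. Take $d=m=1$, $\sigma=1$ and

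$$L(x,v)=\tfrac12v^2-av+\sin^2\pi x,\qquad a\ge0,$$

so that $a$ is a reward for throughput. Put $a_*=2\sqrt2/\pi$.

* For $a<a_*$, $K$ is a hyperbolic steady state, and $\mathrm{EVPI}_\varepsilon=O(\varepsilon^2)$.
* For $a>a_*$, we have $\Lambda=\frac12(v-b(x))^2$ with $b=\sqrt{2(\sin^2\pi x-\lambda)}$, where $\lambda<0$ is fixed by $\int_0^1b\,dx=a$. Then (N) holds, and the price $b-a$ varies along the cycle. So $\mathrm{EVPI}_\varepsilon\sim\gamma\varepsilon^{4/3}$ with $\gamma>0$.
* For $a=a_*$, the same formula holds with $\lambda=0$, and $K$ is a homoclinic loop. Theorem 3.1 gives $\mathrm{EVPI}_\varepsilon=o(\varepsilon)$. One circuit can be made in time $O(\log(1/\varepsilon))$ with $\int\Lambda=O(\varepsilon^2)$. A binary choice between this circuit and resting gives $\mathrm{EVPI}_\varepsilon\ge c\varepsilon/\log(1/\varepsilon)$.

## 6. POSSIBLE EXTENSIONS

These results bear on the use of the EVPI as a test of whether a deterministic model is adequate. By §2, tracking a deterministic plan is always within $O(\varepsilon^2)$ of the best nonanticipative policy. Under the hypothesis of Theorem 4.1, the EVPI exceeds this loss by an unbounded factor, and every fixed forecast captures a vanishing fraction of it. A large EVPI then measures the benefit of rescheduling far in advance.

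Our arguments do not use the nonanticipativity multipliers. They neither prove nor disprove the integral formula for the EVPI conjectured in §5 of Dempster (1981).

Three questions remain open here. The first concerns systems with fewer controls than states, where controllability along the optimal cycle may be enough for Theorem 4.4. The second concerns jump disturbances, for which heavy tails should change the exponent. The third is to evaluate $\gamma(M,R)$, even when $R$ is a single cosine.

## REFERENCES

1. P. Bernard (2007a). Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. *Ann. Sci. École Norm. Sup. 40*, 445–452.

2. P. Bernard (2007b). Smooth critical sub-solutions of the Hamilton–Jacobi equation. *Math. Res. Lett. 14*, 503–511.

3. X. Bressaud & A. Quas (2007). Rate of approximation of minimizing measures. *Nonlinearity 20*, 845–853.

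4. G. Contreras (2024). Proof of the $C^2$ Mañé's conjecture on surfaces. arXiv:2408.01009.

5. G. Contreras, J. Delgado & R. Iturriaga (1997). Lagrangian flows: The dynamics of globally minimizing orbits II. *Bol. Soc. Brasil. Mat. 28*, 155–196.

6. P. Dario, M. Harel & R. Peled (2023). Random-field random surfaces. *Probab. Theory Related Fields 186*, 91–158.

7. M.H.A. Davis (1989). Anticipative LQG control. *IMA J. Math. Control Inform. 6*, 259–265.

8. M.H.A. Davis & G. Burstein (1992). A deterministic approach to stochastic optimal control with application to anticipative control. *Stochastics Stochastics Rep. 40*, 203–256.

9. M.H.A. Davis, M.A.H. Dempster & R.J. Elliott (1991). On the value of information in controlled diffusion processes. In: *Stochastic Analysis: Liber Amicorum for Moshe Zakai*. Academic Press, 125–138.

10. M.A.H. Dempster (1981). The expected value of perfect information in the optimal evolution of stochastic systems. IIASA Working Paper WP-81-55.

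11. J. Diehl, P.K. Friz & P. Gassiat (2017). Stochastic control with rough paths. *Appl. Math. Optim. 75*, 285–315.

12. W. E, K. Khanin, A. Mazel & Ya. Sinai (2000). Invariant measures for Burgers equation with stochastic forcing. *Ann. of Math. 151*, 877–960.

13. H. Fukuyama & P.A. Lee (1978). Dynamics of the charge-density wave. I. Impurity pinning in a single chain. *Phys. Rev. B 17*, 535–541.

14. Y. Imry & S.-K. Ma (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett. 35*, 1399–1401.

15. H. Kunita (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

16. M. Ledoux & M. Talagrand (1991). *Probability in Banach Spaces*. Springer, Berlin.

17. K. McGoff & A.B. Nobel (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist. 48*, 2031–2054.

18. B. Seeger (2021). Homogenization of a stochastically forced Hamilton–Jacobi equation. *Ann. Inst. H. Poincaré Anal. Non Linéaire 38*, 1217–1253.
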